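# OPTIMALITY CONDITIONS FOR PROBLEMS OF MAXIMUM TYPE BY LEAST POSITIVE EXTENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a short proof of the Kolmogoroff and Kuhn–Tucker criteria of Brosowski and da Silva for linear problems of maximum type. As in their work, the ordering cone has interior points and the Slater condition is assumed. We extend a positive functional in the usual way, but take the least admissible value at every step. This one construction supplies both the multiplier and the active extreme functionals, without weak\* compactness or the Krein–Milman theorem. Under the Slater condition we also recover their criteria for weak efficiency and their alternation theorem for Haar spaces with two weights having no common zero.*

## 1. INTRODUCTION

The optimality of a feasible point can often be read off from the inequalities which are active there. Brosowski and da Silva [4] established such criteria for a side-condition in an ordered vector space, with the extreme rays of the dual cone serving as the individual inequalities. The purpose of this note is to simplify the proof.

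Let $X,Y$ be real locally convex spaces, and let $K\ne X$ be a closed convex cone in $X$ with an interior point $k$. We write $x\le y$ for $y-x\in K$. Then

$$\text{for every }x\in X\text{ there is a }t>0\text{ with }-tk\le x\le tk. \tag{1}$$

In particular $-k\notin K$. A linear functional is *positive* if it is non-negative at all points of $K$ in its domain. A positive functional on $X$ is bounded on the neighborhood $\{x: -k\le x\le k\}$ of $0$, hence continuous. By (1), it is zero if it vanishes at $k$. Thus

$$B^*:=\{x^*: x^*\text{ is a positive linear functional on }X,\ x^*(k)=1\}$$

is a base of the dual cone. Let $E^*$ be its set of extreme points. Passing to another base multiplies each functional by a positive number, which affects none of the criteria below.

Given a continuous linear map $A:Y\to X$, elements $\gamma\in K\setminus\{0\}$ and $b\in X$, and $\sigma:=(A,\gamma,b)$, the problem is:

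**MP($\sigma$).** Minimize $z$ over all $(v,z)\in Y\times\mathbb R$ such that
$$s(v,z):=b+z\gamma-Av\in K.$$

The *Slater condition* requires a point $\bar u=(\bar v,\bar z)$ with $e^*(s(\bar u))>0$ for all $e^*\in E^*$. For $F\subset K$ put
$$\Sigma(F):=\{x^*\in B^*: x^*\text{ vanishes on }F\}.$$
For a set $U$ of feasible points put
$$\Sigma_U:=\Sigma(s(U)),\qquad \mathfrak G_U:=\Sigma_U\cap E^*.$$
So $\mathfrak G_U$ consists of the inequalities which are *active* at all points of $U$.

In § 2 we prove the main result of [4], the Kolmogoroff criterion (Theorem 2.2 there), together with its Kuhn–Tucker forms (Theorems 2.4 and 2.5) and its version for sets of solutions (Theorem 2.6). The proofs in [4] use perturbation estimates on the compact set $B^*$, separation in the dual space, and a further compactness argument for infinite sets of solutions.

The shortest other route known to us has three stages. A multiplier is obtained from the Hahn–Banach separation theorem, compare [11, § 8.3]. The active face of $B^*$ is compact by the Alaoglu–Bourbaki theorem. Finally the Krein–Milman theorem provides an extreme point of a suitable subface. This is the familiar route to the criterion of Garkavi and Singer in normed spaces, compare [6, 15]. Duality without a topology is studied in [9], again by separation.

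Our proof keeps only the recursion which underlies the first of these three theorems, and we carry it out in full. The other two theorems are not needed. Apart from the well-ordering theorem, § 2 quotes only one fact about half-spaces in $\mathbb R^N$, and only for the finite-dimensional criterion.

The ingredients are classical. The extension step goes back to M. Riesz and M. Krein, compare [14, Lemma 2.13]. Extreme functionals and extreme extensions have been obtained by order-theoretic methods in [1, 3, 10, 12, 13], and we claim no novelty for the idea of Lemmas 2.1 and 2.2. Lexicographic separation is related to Hammer's maximal convex sets [7]. The short sufficiency argument is essentially that of [4]. What we add is the observation that one least extension does all the remaining work.

In § 3 we obtain Theorems 3.3, 3.5 and 3.7 of [4] on weak efficiency as a special case. In § 4 we deduce the alternation theorem [4, Theorem 4.6] and show that the use of a well-ordering is unavoidable.

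## 2. PROBLEMS OF MAXIMUM TYPE

A *list* is a family $(x_i)$, indexed by a well-ordered set, in which every element of $X$ occurs at least once. Given a list, one functional on $X$ is *lexicographically smaller* than another if it has the smaller value at the first $x_i$ where the two differ. Vectors in $\mathbb R^N$ are compared in the same way.

**Lemma 2.1.** *Let a list be given, and let $\varphi$ be a positive linear functional on a subspace $L\subset X$ containing $k$. Then $\varphi$ has a lexicographically least positive linear extension to $X$.*

*Proof.* Let $L_i$ be the span of $L$ and the $x_j$ with $j<i$. We extend $\varphi$ by recursion, taking unions at limit stages. Suppose that $\varphi$ is already linear and positive on $L_i$. If $x_i\notin L_i$, extend it linearly by

$$\varphi(x_i):=\sup\{\varphi(y): y\in L_i,\ y\le x_i\}. \tag{2}$$

By (1) there are $y,y'\in L_i$ with $y\le x_i\le y'$, and all such pairs satisfy $\varphi(y)\le\varphi(y')$. Hence the supremum is finite and $\varphi(y)\le\varphi(x_i)\le\varphi(y')$. Every new point of $K$ in the domain is a positive multiple of some $x_i-y$ or $y'-x_i$, so positivity is preserved. If $x_i\in L_i$, then (2) holds already.

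Let $\psi$ be another positive extension, and let $x_i$ be the first point where it differs from $\varphi$. The two agree on $L_i$. Thus $\psi(x_i)\ge\psi(y)=\varphi(y)$ for every $y$ in (2), and so $\psi(x_i)>\varphi(x_i)$. ∎

**Lemma 2.2.** *Let $F\subset K$ with $\Sigma(F)\neq\emptyset$, and let $w_1,\dots,w_N\in X$. Then $(x^*(w_1),\dots,x^*(w_N))$ attains a lexicographic minimum over $x^*\in\Sigma(F)$, and does so at a point of $E^*$.*

*Proof.* List first the elements of $F$, then $w_1,\dots,w_N$, then the rest of $X$. Lemma 2.1, applied to $tk\mapsto t$ on $\mathbb Rk$, shows that $B^*$ has a least element $e^*$. It is extreme: if it were the midpoint of two distinct elements of $B^*$, one of them would be lexicographically smaller.

Let $x^*\in\Sigma(F)$. At the first point where $e^*$ and $x^*$ differ, if there is one, $e^*$ has the smaller value. This point is not in $F$, since $e^*\ge0=x^*$ on $F$. Hence $e^*\in\Sigma(F)$, and the vector $(e^*(w_j))_j$ is lexicographically at most $(x^*(w_j))_j$. ∎

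If $A(Y)$ has a finite basis $y_1,\dots,y_N$, we write $G(x^*):=(x^*(y_1),\dots,x^*(y_N))$. The convex hull is denoted by con.

**Theorem 2.3.** *Let $\sigma$ satisfy the Slater condition, and let $U$ be a non-empty set of feasible points, for instance a single point. The following are equivalent:*

(a) *Every point of $U$ solves* MP($\sigma$).

(b) *For every $v\in Y$ there is an $e^*\in\mathfrak G_U$ with $e^*(Av)\le0$.*

(c) *Some $x^*\in\Sigma_U$ satisfies $x^*\circ A=0$ and $x^*(\gamma)>0$.*

*If $A(Y)$ has finite dimension, they are also equivalent to*

(d) $0\in\operatorname{con}G(\mathfrak G_U)$.

*Proof.* Let (c′) denote (c) without the requirement $x^*(\gamma)>0$. For a point $u_0=(v_0,z_0)\in U$ we write $r:=s(u_0)\ge0$, so that

$$s(v,z)=r+(z-z_0)\gamma+A(v_0-v). \tag{3}$$

(a) ⇒ (c′). Fix $u_0\in U$ and let $W:=\mathbb Rr+A(Y)$. We claim that $tk+w\ge0$ with $w\in W$ implies $t\ge0$. Otherwise (1) gives an $\varepsilon>0$ with
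$$w=\lambda r+Av\ge|t|k\ge\varepsilon\gamma .$$
Since $r\ge0$, we may increase $\lambda$ and assume $\lambda>0$. By (3), the point $(v_0-v/\lambda,\ z_0-\varepsilon/\lambda)$ is then feasible, contrary to (a).

The claim shows that $k\notin W$ and that $tk+w\mapsto t$ is a positive functional on $\mathbb Rk\oplus W$. Lemma 2.1 extends it to an $x^*\in B^*$ which vanishes on $W$. All points of $U$ have $z=z_0$, so $s(U)\subset W$ by (3). This proves (c′).

(c′) ⇒ (b). Apply Lemma 2.2 with $F=s(U)$ and $w_1=Av$. It gives an $e^*\in\mathfrak G_U$ with $e^*(Av)\le x^*(Av)=0$.

(b) ⇒ (a). Suppose that $u_0\in U$ and that some feasible $(v,z)$ has $z<z_0$. Move $(v,z)$ slightly along the segment towards $\bar u$. Then still $z<z_0$, and $e^*(s(v,z))>0$ for all $e^*\in E^*$. For every $e^*\in\mathfrak G_U$, (3) now yields
$$e^*(A(v_0-v))=e^*(s(v,z))+(z_0-z)e^*(\gamma)>0,$$
contrary to (b).

(c′) ⇔ (c). Let $x^*$ be as in (c′). Lemma 2.2 with $F=\emptyset$ gives an $e^*\in E^*$ such that
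$$0<e^*(s(\bar u))\le x^*(s(\bar u))=(\bar z-z_0)\,x^*(\gamma). \tag{4}$$
As $x^*(\gamma)\ge0$, it follows that $x^*(\gamma)>0$. The converse is trivial.

(d) ⇒ (c′). Condition (d) provides a convex combination of elements of $\mathfrak G_U$ which vanishes on $A(Y)$. It belongs to $\Sigma_U$.

(c′) ⇒ (d). Suppose that $C:=\operatorname{con}G(\mathfrak G_U)$ does not contain $0$. In a non-zero Euclidean space, a convex set which misses $0$ lies in a half-space $\langle a,\cdot\rangle\ge0$ with $a\ne0$. Apply this to $C$ to get $a_1$, then to $C\cap a_1^\perp$ inside $a_1^\perp$ to get $a_2$, and so on. We obtain an orthogonal basis $a_1,\dots,a_N$ such that $(\langle a_j,c\rangle)_j$ is lexicographically positive for every $c\in C$.

Put $w_j:=\sum_l(a_j)_l\,y_l\in A(Y)$. Then $(e^*(w_j))_j$ is lexicographically positive for every $e^*\in\mathfrak G_U$, whereas the functional in (c′) gives the zero vector. This contradicts Lemma 2.2. ∎

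**Remarks.** (i) By Lemma 2.2, $e^*(Av)$ attains its minimum on $\mathfrak G_U$ whenever this set is non-empty. Thus (b) is the condition $\min_{e^*\in\mathfrak G_U}e^*(Av)\le0$ of [4].

(ii) The implications from (a) to (b), (c′) and (d) did not use the Slater condition.

(iii) The description of $K$ by scalar inequalities, on which [4] is based, follows from the same construction. If the list begins with $x$, the least element of $B^*$ lies in $E^*$ and satisfies $e^*(x)=\sup\{t:tk\le x\}$. Since $K$ is closed, $x\ge e^*(x)k$. Hence $x\in K$ if and only if all elements of $E^*$ are non-negative at $x$.

(iv) The proof of Theorem 2.3 uses no topology on $X$ or $Y$. It applies to any linear map $A$ between real vector spaces and any convex cone $K\neq X$ containing an element $k$ with property (1).

## 3. WEAKLY EFFICIENT POINTS

Let $K_0\ne Y$ be a closed convex cone in $Y$ with an interior point $k_0$, and define $B_0^*$ and $E_0^*$ accordingly. Put $Z:=\{v\in Y: b-Av\in K\}$. A point $v_0\in Z$ is *weakly efficient* if no $v\in Z$ satisfies $v_0-v\in\operatorname{int}K_0$. For $v_0\in Z$ put
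$$H:=\{e^*\circ A: e^*\in E^*,\ e^*(b-Av_0)=0\}.$$
We write $\overline{\operatorname{con}}\,H$ for the intersection of all weak\* closed half-spaces containing $H$, which is its weak\* closed convex hull. The symbol cone denotes the set of non-negative linear combinations, including $0$.

**Theorem 3.1.** *Assume that some $\bar v\in Y$ satisfies $e^*(b-A\bar v)>0$ for all $e^*\in E^*$. For $v_0\in Z$ the following are equivalent:*

(a) *$v_0$ is weakly efficient.*

(b) *For every $v\in Y$ there is a $y^*\in E_0^*\cup H$ with $y^*(v)\le0$.*

(c) $0\in B_0^*+\operatorname{cone}(\overline{\operatorname{con}}\,H)$.

*If $Y$ has finite dimension, they are also equivalent to*

(d) $0\in\operatorname{con}E_0^*+\operatorname{cone}H$.

*Proof.* Order $Y\times X$ by $K_0\times K$, with interior point $(k_0,k)$. The dual base consists of the pairs $(\rho y^*,(1-\rho)x^*)$ with $y^*\in B_0^*$, $x^*\in B^*$ and $0\le\rho\le1$. Its extreme points are the pairs $(e_0^*,0)$ with $e_0^*\in E_0^*$ and $(0,e^*)$ with $e^*\in E^*$. Consider the problem of maximum type given by
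$$\tilde Av:=(v,Av),\qquad\tilde\gamma:=(k_0,0),\qquad\tilde b:=(v_0,b).$$
For large $z$, the point $(\bar v,z)$ satisfies the Slater condition.

We have $v_0-v\in\operatorname{int}K_0$ exactly when $v_0-v+zk_0\in K_0$ for some $z<0$. So (a) says that $(v_0,0)$ is a solution. The extreme functionals active at this point, composed with $\tilde A$, form the set $E_0^*\cup H$. Theorem 2.3 therefore gives (a) ⇔ (b).

(a) ⇒ (c). Theorem 2.3(c) gives $\rho y^*+(1-\rho)x^*\circ A=0$ with $\rho>0$ and $(1-\rho)x^*(b-Av_0)=0$. Since $y^*\neq0$, we have $\rho<1$. By Lemma 2.2, for each $v$ some $h\in H$ satisfies $h(v)\le x^*(Av)$. Hence $x^*\circ A\in\overline{\operatorname{con}}\,H$, and division by $\rho$ gives (c).

(c) ⇒ (b). Suppose that all elements of $E_0^*\cup H$ are positive at $v$. By Lemma 2.2, so are all elements of $B_0^*$. The elements of $\operatorname{cone}(\overline{\operatorname{con}}\,H)$ are non-negative at $v$, so (c) fails.

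(a) ⇒ (d) ⇒ (c). Theorem 2.3(d) gives a convex combination of active extreme functionals which vanishes on $\tilde A(Y)$. Its value at $\tilde\gamma$ is the total weight of the terms from $E_0^*$, and this is positive by (4). Division by that weight gives (d), which is a special case of (c). ∎

## 4. TWO EXAMPLES

**Example 4.1.** *Chebyshev approximation with two weights.*

Let $\alpha<\beta$, $T:=\{-1,1\}\times[\alpha,\beta]$ and $X:=C(T)$, with the pointwise order and $k=1$. Then $E^*$ is the set of point evaluations, compare [8, pp. 80–81]. Let $Y\subset C[\alpha,\beta]$ be a Haar space of dimension $N\ge1$, so that no non-zero element has $N$ zeros. Let $f\in C[\alpha,\beta]$, and put $(Av)(\eta,t):=\eta v(t)$ and $b(\eta,t):=\eta f(t)$. The side-condition becomes
$$\eta\,(v(t)-f(t))\le z\,\gamma(\eta,t)\qquad\text{for all }(\eta,t)\in T.$$

**Theorem 4.2.** *In this setting assume the Slater condition and $\gamma(1,t)+\gamma(-1,t)>0$ for all $t$. A feasible point $(v_0,z_0)$ is a solution if and only if there are points $t_0<\dots<t_N$ in $[\alpha,\beta]$ and alternating signs $\eta_0,\dots,\eta_N$ with*
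$$v_0(t_\nu)-f(t_\nu)=\eta_\nu\,\gamma(\eta_\nu,t_\nu)\,z_0,\qquad \nu=0,\dots,N.$$

*Proof.* We follow the classical argument, compare [5, pp. 74–75]. Evaluations at $N$ distinct points are linearly independent on $Y$. Thus any points $t_0<\dots<t_N$ carry a relation $\sum c_\nu v(t_\nu)=0$, valid for all $v\in Y$, which is unique up to a factor and has all $c_\nu\ne0$. Choose $v$ with $v(t_\nu)=1$ which vanishes at the $N-1$ points other than $t_\nu,t_{\nu+1}$. It has no further zero, so $v(t_{\nu+1})>0$ and $c_\nu c_{\nu+1}<0$. The coefficients therefore alternate in sign.

(⇐). Scale the relation so that $c_\nu=\rho_\nu\eta_\nu$ with $\rho_\nu>0$ and $\sum\rho_\nu=1$. This is condition (d) of Theorem 2.3.

(⇒). If $z_0=0$, then $v_0=f$ and any points will do. Otherwise $(1,t)$ and $(-1,t)$ are never both active, because the values of $s(v_0,z_0)$ there add up to $z_0(\gamma(1,t)+\gamma(-1,t))\ne0$. By Carathéodory's theorem, a point of a convex hull in $\mathbb R^N$ is a convex combination of at most $N+1$ of the given points. So (d) yields a relation $\sum\rho_\nu\eta_\nu v(t_\nu)=0$ with $\rho_\nu>0$ on at most $N+1$ active pairs, with distinct $t_\nu$. By the first paragraph there are exactly $N+1$ pairs, and their signs alternate when the points are taken in increasing order. ∎

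**Example 4.3.** *The role of the well-ordering.*

Let $V$ be a real normed space, and take
$$X=V\times\mathbb R,\quad K=\{(x,t):\|x\|\le t\},\quad k=\gamma=(0,1),\quad b=0,\quad Y=\{0\}.$$
The Slater condition holds, and the point with $z=0$ is a solution. Since $B^*$ is a copy of the unit ball of $V^*$, Theorem 2.3(b) shows that this ball has an extreme point. Bell and Fremlin [2] proved that the existence of such a point for every $V$ implies the axiom of choice. Thus Theorem 2.3 for arbitrary $X$ implies the well-ordering theorem, the only non-constructive principle used in its proof.

## REFERENCES

[1] P.R. ANDENAES, *Hahn–Banach extensions which are maximal on a given cone*, Math. Ann., 188 (1970), pp. 90–96.

[2] J.L. BELL, D.H. FREMLIN, *A geometric form of the axiom of choice*, Fund. Math., 77 (1972), pp. 167–170.

[3] F.F. BONSALL, *Extreme maximal ideals of a partially ordered vector space*, Proc. Amer. Math. Soc., 7 (1956), pp. 831–837.

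[4] B. BROSOWSKI, A.R. DA SILVA, *Scalarization of vectorial relations applied to certain optimization problems*, Note di Matematica, 11 (1991), pp. 61–91.

[5] E.W. CHENEY, *Introduction to approximation theory*, McGraw-Hill, New York, 1966.

[6] A.L. GARKAVI, *A criterion for the element of best approximation* (Russian), Sibirsk. Mat. Zh., 5 (1964), pp. 472–476.

[7] P.C. HAMMER, *Maximal convex sets*, Duke Math. J., 22 (1955), pp. 103–106.

[8] R.B. HOLMES, *Geometric functional analysis and its applications*, Springer-Verlag, New York, 1975.

[9] P.D. KHANH, V.V.H. KHOA, T.H. MO, *Algebraic Farkas lemma and strong duality for perturbed conic linear programming*, arXiv:2601.10390, 2026.

[10] Z. LIPECKI, *Extreme extensions of positive operators*, in Z. Frolík (ed.), Abstracta, 6th Winter School on Abstract Analysis, Praha, (1978), pp. 63–66.

[11] D.G. LUENBERGER, *Optimization by vector space methods*, Wiley, New York, 1969.

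[12] H. LUSCHGY, W. THOMSEN, *Extreme points in the Hahn–Banach–Kantorovič setting*, Pacific J. Math., 105 (1983), pp. 387–398.

[13] D.K. OATES, *A non-compact Krein–Milman theorem*, Pacific J. Math., 36 (1971), pp. 781–785.

[14] V. PAULSEN, M. TOMFORDE, *Vector spaces with an order unit*, arXiv:0712.2613, 2007.

[15] I. SINGER, *Best approximation in normed linear spaces by elements of linear subspaces*, Springer-Verlag, Berlin, 1970.
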